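# Stabilization of an unstable wave equation with a time-varying speed: the exact rate margin for small variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barreau, Gouaisbaut and Seuret stabilize an anti-damped string by attaching a virtual damped string to it. Their robustness analysis allows an uncertain wave speed, but not one that varies in time. We determine how fast the speed $c(t)$ may vary when its amplitude of variation is small. Let $\delta$, finite and nonzero, be the reflection coefficient of the uncontrolled end. Let $r$ be the high-frequency reflection gain of any well-posed linear time-invariant boundary controller that exponentially stabilizes the nominal string. Stability survives all sufficiently small variations with $|\dot c|\le\mu c^2$ if
$$\mu<\pi\left(\tfrac{\pi}{2}-\arctan|\delta|-\arctan r\right).$$
Under the reverse strict inequality, arbitrarily small periodic variations destroy it. We also obtain the guaranteed decay rate. The matched damper is optimal, both among these controllers and among those that add to a fixed damper an arbitrary deterministic feedback acting with a positive latency. For the virtual string and a prescribed range of speeds, we give a sufficient condition.

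## I. Introduction

Strings with an anti-damped end are a standard model in the control of infinite dimensional systems, notably for friction-induced vibrations in drilling. They have infinitely many unstable poles. They have been stabilized by backstepping [2], by adaptive control [3] and by frequency-domain optimization [4]. In [1], the controller is a second string, which extends the domain and carries the waves to a damper.

The robustness of such loops is delicate. The effect of small delays is governed by the high-frequency gain [5], and small constant errors in the propagation speeds can also destroy stability (see [6] and its references). The Linear Matrix Inequality (LMI) of [1] certifies an interval of constant speeds. A remark there extends it to a time-varying anti-damping and excludes a time-varying speed. When time-dependent coefficients are known in advance, backstepping achieves finite-time stabilization [7]. When they are unknown, one can bound the resulting coupling pointwise and use the Riccati-type Lyapunov weights of [8], which gives sufficient conditions.

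The mechanism of instability is parametric resonance, which is classical. It underlies the counterexamples of [9] for time-dependent speeds. In optics, coupled-mode theory gives the oscillation threshold $\kappa L=\pi/2$ for two counter-propagating waves with coupling $\kappa$ over a length $L$, and a mirror lowers this threshold [10]. Our envelope equation (10) is of that type. Such calculations concern one prescribed pump. They do not decide stability against all admissible speeds, or with a dynamic controller in the loop.

This paper asks how fast an unknown speed may vary, and whether another controller would tolerate more than that of [1]. For variations of small amplitude, we compute the exact margin of every well-posed linear time-invariant boundary controller that stabilizes the nominal string. It is $\pi/2$ times what the pointwise bound on the coupling gives, and triangular ripples are extremal. We then show that nonlinear, adaptive or full-state feedback cannot improve on a fixed damper if it acts with any positive latency. To our knowledge, neither result was known, even for a static damper.

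Section II states the problem. Section III treats well-posedness and proves the main theorem. Section IV identifies the optimal controller and gives an LMI for a prescribed range of speeds. Section V revisits the two examples of [1].

**Notations:** $L^2=L^2(0,1)$ and $[F]_0^1=F|_{x=1}-F|_{x=0}$. For a signal $a$, $\|a\|_\lambda^2=\int_0^\infty e^{-2\lambda t}a(t)^2dt$. We set $\arctan\infty=\pi/2$. The constant $C$ may change from line to line.

## II. Problem Statement

The plant is that of [1], with a speed depending on time:
$$u_{tt}=c(t)^2u_{xx},\quad u_x(0,t)=g\,u_t(0,t),\quad u(1,t)=w(t),\quad y(t)=u_x(1,t). \tag{1}$$
The nominal speed is $1$. Another nominal speed $c_n$ reduces to this case by rescaling time, which replaces $g$ by $c_ng$ and preserves $\dot c/c^2$. Throughout, we assume $g\ne\pm1$ and set
$$\delta=\frac{1-g}{1+g},\qquad \varsigma=\operatorname{sign}\delta,\qquad \theta_0=\arctan|\delta|\in(0,\pi/2).$$
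The string is anti-damped when $g<0$, that is, when $\theta_0>\pi/4$.

The speed is an unknown element of
$$\mathcal C(\varepsilon,\mu)=\{c>0\text{ Lipschitz on }[0,\infty):\ |\log c|\le\varepsilon,\ \ |\dot c|\le\mu c^2\text{ a.e.}\}. \tag{2}$$
Thus $\mu>0$ bounds the rate of change of the travel time $1/c$.

The controller of [1], with $c_2>0$ and $h>0$, is
$$v_{tt}=c_2^2v_{xx},\quad v_x(0,t)=y(t),\quad v_x(1,t)=-hv_t(1,t)-qv(1,t),\quad w(t)=v(0,t). \tag{3}$$
To compare it with other controllers, introduce the wave that the controller receives and the wave that it returns:
$$a=\dot w-y,\qquad f=\dot w+y.$$
A **linear controller** is a well-posed linear time-invariant system [11] with input $a$, output $f$, and state $z$ in a real Hilbert space $\mathcal Z$. Its transfer function is denoted by $R$. A law $\dot w=-K(s)y$ corresponds to $R=(K-1)/(K+1)$.

The closed-loop state is $X=(u_t,u_x,z)\in L^2\times L^2\times\mathcal Z$. For (3), we take $z=(v_t,v_x)$ if $q=0$ and $z=(v_t,v_x,v(1))$ otherwise. This gives the two notions of convergence used in [1].

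**Definition 1.** A controller **guarantees** $(\mu,\lambda)$ if there are $\varepsilon,\gamma>0$ such that
$$\|X(t)\|\le\gamma e^{\lambda t}\|X(0)\|,\qquad t\ge0, \tag{4}$$
for all $c\in\mathcal C(\varepsilon,\mu)$ and all initial states. Its **rate margin** $\mu^*$ is the supremum of the $\mu$ for which it guarantees $(\mu,\lambda)$ with some $\lambda<0$. If there is no such $\mu$, then $\mu^*=0$.

## III. Closed-Loop Analysis

### A. Existence and uniqueness

Define a new time and normalized Riemann variables by
$$\sigma=\int_0^tc,\qquad P=\frac{u_t-cu_x}{\sqrt c},\qquad Q=\frac{u_t+cu_x}{\sqrt c}.$$
Set $b=\frac12\log c$, $\beta=db/d\sigma=\dot c/(2c^2)$ and $D_\pm=\partial_\sigma\pm\partial_x$. Then $c\in\mathcal C(\varepsilon,\mu)$ means $|b|\le\varepsilon/2$ and $|\beta|\le\mu/2$. System (1) becomes
$$D_+P=-\beta Q,\qquad D_-Q=-\beta P, \tag{5}$$
$$P(0)=\frac{1-cg}{1+cg}\,Q(0),\qquad \begin{bmatrix}a\\ f\end{bmatrix}=\begin{bmatrix}\cosh b&\sinh b\\ \sinh b&\cosh b\end{bmatrix}\begin{bmatrix}P(1)\\ Q(1)\end{bmatrix}. \tag{6}$$
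Solutions are understood along characteristics. They are continuous in time with values in the state space, and their boundary traces are locally square integrable. Integration by parts against Lipschitz functions is valid for them.

**Proposition 1.** Fix a linear controller and $\mu>0$. If $\varepsilon$ is small enough, the closed loop has a unique solution for every $c\in\mathcal C(\varepsilon,\mu)$ and every $X(0)$.

**Proof.** The second relation in (6) is equivalent to
$$Q(1)=\frac{f}{\cosh b}-P(1)\tanh b,\qquad a=\frac{P(1)}{\cosh b}+f\tanh b.$$
For a given $f$, the method of characteristics yields a unique $(P,Q)$. With zero initial data and over a short time $T$, only the source term of (5) contributes to $P(1)$. The map $f\mapsto a$ therefore has norm at most $\tanh(\varepsilon/2)+C\sqrt T$ on $L^2(0,T)$. The controller map $a\mapsto f$ is bounded uniformly for $T\le1$. So the loop is a contraction for small $\varepsilon$ and $T$, and we continue by steps of length $T$. ∎

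When $c\equiv1$, the plant is the delay line $a(t)=\delta f(t-2)$. Add a disturbance $d$ to the wave entering the controller, and call the result the **nominal loop**. It is a well-posed system because the feedback is delayed. Let $\lambda_0\in[-\infty,\infty)$ be the growth bound of its semigroup. Its transfer functions from $d$ to the controller's input $a$ and output $f$ are
$$S=(1-\delta e^{-2s}R)^{-1},\qquad Y=RS,\qquad\text{so that}\quad S=1+\delta e^{-2s}Y.$$

We use two standard facts on well-posed systems [11]. For every $\lambda>\lambda_0$, the functions $S$ and $Y$ are analytic and bounded on $\operatorname{Re}s\ge\lambda$. Moreover, the nominal loop satisfies
$$\sup_t e^{-\lambda t}\|X(t)\|+\|a\|_\lambda+\|f\|_\lambda\le C(\|X(0)\|+\|d\|_\lambda). \tag{7}$$

Hence $R=Y/S$ is meromorphic on $\operatorname{Re}s>\lambda_0$, and we may define
$$\phi(\lambda)=\limsup_{|\omega|\to\infty}\ \arctan|R(\lambda+i\omega)|,\qquad\lambda>\lambda_0. \tag{8}$$
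On closed vertical strips in this half-plane, $(Y,S)$ is Lipschitz by Cauchy's estimate and stays away from $(0,0)$. So $\phi$ is continuous. Since $R$ is bounded on some right half-plane, $\limsup_{\lambda\to\infty}\phi(\lambda)<\pi/2$.

### B. An averaging inequality

The coupling $\beta$ can be as large as $\mu/2$. The next lemma shows that, when its primitive is small, it acts on any single frequency with strength at most $\mu/\pi$.

**Lemma 1.** Let $c\in\mathcal C(\varepsilon,\mu)$, $\omega\in\mathbb R$ and $F\in W^{1,1}((0,\infty);\mathbb C)$. With $\mathcal E=|F(0)|+\int_0^\infty|F'-i\omega F|\,d\sigma$,
$$\Big|\int_0^\infty\beta\operatorname{Re}F\,d\sigma\Big|\le\frac\mu\pi\int_0^\infty|F|\,d\sigma+\min\Big(\frac\varepsilon2,\frac{\mu}{\pi|\omega|}\Big)\mathcal E. \tag{9}$$

**Proof.** Suppose first that $\varepsilon|\omega|/2\le\mu/\pi$. Integration by parts bounds the left side by $\frac\varepsilon2(|F(0)|+\int|F'|)\le\frac\varepsilon2(\mathcal E+|\omega|\int|F|)$, which gives (9).

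In the other case, let $G_0$ be the $\pi$-periodic function equal to $\sin\vartheta-2\vartheta/\pi$ on $[-\pi/2,\pi/2]$, so that $G_0'=|\cos\vartheta|-2/\pi$. Define $G(\varrho e^{i\vartheta})=\varrho G_0(\vartheta)$ on $\mathbb C\simeq\mathbb R^2$. Then $|\nabla G|^2=G_0^2+G_0'^2$ is even in $\vartheta$. On $(0,\pi/2)$ its derivative is $-\frac4\pi\vartheta G_0'$, which is first negative and then positive. The endpoint values therefore give $|\nabla G|\le2/\pi$.

Almost everywhere on $\{F\ne0\}$,
$$\omega\Big(|\operatorname{Re}F|-\frac2\pi|F|\Big)=(G(F))'-\nabla G(F)\cdot(F'-i\omega F).$$
On $\{F=0\}$, both $F'$ and $(G(F))'$ vanish almost everywhere. Integrating gives $\int|\operatorname{Re}F|\le\frac2\pi\int|F|+\frac{2}{\pi|\omega|}\mathcal E$. We conclude with $|\beta|\le\mu/2$. ∎

### C. Main theorem

For real $\kappa$ and $\lambda$, consider on $[0,1]$ the envelope equation
$$p_1'=-\lambda p_1+\kappa p_2,\qquad p_2'=\lambda p_2-\kappa p_1,\qquad (p_1,p_2)(0)=(|\delta|,1). \tag{10}$$
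Writing $(p_1,p_2)=\varrho(\sin\theta,\cos\theta)$ with $\varrho>0$ gives
$$\theta'=\kappa-\lambda\sin2\theta,\qquad\theta(0)=\theta_0. \tag{11}$$
Let $\Theta(\kappa,\lambda)=\theta(1)$. Comparison for scalar equations gives the following properties.

- (a) $\Theta$ is continuous and strictly increasing in $\kappa$, and $\Theta(\kappa,0)=\theta_0+\kappa$.
- (b) If $\kappa>0$, then $\theta$ can cross $0$ and $\pi/2$ only upwards, and $\Theta(\kappa,\lambda)\to0$ as $\lambda\to+\infty$.
- (c) $\Theta(-\kappa,\lambda)>-\Theta(\kappa,\lambda)$, since $-\theta$ solves (11) with $-\kappa$ and initial value $-\theta_0<\theta_0$.

**Theorem 1.** Consider (1) with $g\neq\pm1$ and a linear controller. Let $\mu>0$ and $\lambda>\lambda_0$.

1. If $\Theta(\mu/\pi,\lambda)+\phi(\lambda)<\pi/2$, the controller guarantees $(\mu,\lambda)$.
2. If $\Theta(\mu/\pi,\lambda)+\phi(\lambda)>\pi/2$, there is $\lambda'>\lambda$ with the following property. For every $\varepsilon>0$, there are $T>0$, a $T$-periodic $c\in\mathcal C(\varepsilon,\mu)$ and a nonzero solution such that $X(t+T)=-e^{\lambda'T}X(t)$.

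**Proof of 1.** By causality, we may assume that $c(t)=1$ for large $t$: after any given time, bring $1/c$ back to $1$ with slope $\pm\mu$. Put $\tilde P=e^{-\lambda t}P$ and $\tilde Q=e^{-\lambda t}Q$. Since $\lambda>\lambda_0$, the quantity
$$\mathcal N^2=\|X(0)\|^2+\int_0^\infty\!\!\int_0^1(\tilde P^2+\tilde Q^2)\,dx\,d\sigma+\int_0^\infty\tilde Q(0,\sigma)^2d\sigma+\|a\|_\lambda^2+\|f\|_\lambda^2$$
is finite. By (6), all boundary traces of $\tilde P$ and $\tilde Q$ have norm at most $C\mathcal N$. The constants below do not depend on $c$, on $X(0)$ or on the small number $\varepsilon$.

*Step 1: Lyapunov functional.* Choose $\kappa$ slightly above $\mu/\pi$. Choose a solution of $\theta'=\kappa-\lambda\sin2\theta$ with $\theta(0)$ slightly above $\theta_0$, so that $\theta_1:=\theta(1)<\pi/2-\phi(\lambda)$. By (b), $\theta$ takes its values in $(0,\pi/2)$. With weights of the type used in [8], set
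$$\mathcal V=\int_0^1(\cot\theta\,\tilde P^2+\tan\theta\,\tilde Q^2)\,dx,\qquad A=\frac{\tilde P}{\sin\theta},\qquad B=\frac{\tilde Q}{\cos\theta}.$$
From (5) and $dt/d\sigma=1/c$,
$$\frac{d\mathcal V}{d\sigma}=\big[\tan\theta\,\tilde Q^2-\cot\theta\,\tilde P^2\big]_0^1-\int_0^1\Big(\theta'+\frac\lambda c\sin2\theta\Big)(A^2+B^2)\,dx-2\beta\int_0^1AB\,dx. \tag{12}$$
The coefficient of $A^2+B^2$ under the integral is $\kappa+O(\varepsilon)$.

*Step 2: the coupling term.* For $j\in\mathbb Z$, let $A_j(\sigma)=\int_0^1Ae^{-2\pi ijx}dx$, and use the same notation for other functions. Then
$$A_j'+2\pi ijA_j=(D_+A)_j-[A]_0^1,\qquad B_j'-2\pi ijB_j=(D_-B)_j+[B]_0^1.$$
Since $|D_+A|+|D_-B|\le C(|\tilde P|+|\tilde Q|)$, the right sides have norm at most $C\mathcal N$ in $L^2(0,\infty)$, uniformly in $j$. Hence $F_j=\overline{A_j}B_j$ satisfies
$$\int_0^\infty|F_j'-4\pi ijF_j|\,d\sigma\le C\mathcal N\big(\|A_j\|_{L^2(0,\infty)}+\|B_j\|_{L^2(0,\infty)}\big).$$
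By Parseval's identity, $\int_0^1AB\,dx=\sum_j\operatorname{Re}F_j$ and $\sum_j|F_j(0)|\le C\mathcal N^2$. Apply Lemma 1 to each $F_j$ with $\omega=4\pi j$. Since $\sum_j\min(\varepsilon/2,\mu/(4\pi^2|j|))^2\le C\varepsilon$, the Cauchy–Schwarz inequality gives
$$2\Big|\iint\beta AB\Big|\le\frac\mu\pi\iint(A^2+B^2)+C\sqrt\varepsilon\,\mathcal N^2. \tag{13}$$

*Step 3: the controller.* Let $d(t)=a(t)-\delta f(t-2)$, with signals extended by zero for $t<0$. We first bound the low frequencies of $d$. For $\psi\in C_c^\infty(\mathbb R)$, put
$$\varphi(t)=e^{-\lambda t}\psi(t),\quad\Psi_1=\varphi(t+1-x),\quad\Psi_2=\delta\varphi(t+1+x),\quad\Psi=\Psi_1+\Psi_2.$$
At $x=0$ we have $u_t-u_x=\delta(u_t+u_x)$. Therefore (1) gives
$$\begin{aligned}\frac{d}{dt}\int_0^1\big(\Psi_1(u_t-u_x)+\Psi_2(u_t+u_x)\big)dx={}&-\varphi(t)a(t)+\delta\varphi(t+2)f(t)\\&+(c^2-1)\Big([\Psi u_x]_0^1-\int_0^1\Psi_xu_x\,dx\Big).\end{aligned}$$
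The derivative of $c$ does not appear. Integrating over $t>0$, we get
$$\Big|\int\psi\,e^{-\lambda t}d(t)\,dt\Big|\le C\|\psi\|_{H^1(\mathbb R)}(\|X(0)\|+\varepsilon\mathcal N).$$
So, for each fixed $\Omega$, the Laplace transform $\hat d(\lambda+i\,\cdot)$ has norm at most $C(\|X(0)\|+\varepsilon\mathcal N)$ in $L^2(-\Omega,\Omega)$.

By the definition of $d$, the triple $(z,a,f)$ belongs to the trajectory of the nominal loop with disturbance $d$ and plant initially at rest. Thus $\hat a=S\hat d+\hat a_0$ and $\hat f=Y\hat d+\hat f_0$, where $\|a_0\|_\lambda+\|f_0\|_\lambda\le C\|X(0)\|$ by (7).

Fix $r_1$ with $\tan\phi(\lambda)<r_1<\cot\theta_1$. Choose $\Omega$ such that $|Y|\le r_1|S|$ at $\lambda+i\omega$ for $|\omega|\ge\Omega$. Plancherel's theorem yields
$$\|f\|_\lambda\le r_1\|a\|_\lambda+C(\|X(0)\|+\varepsilon\mathcal N). \tag{14}$$

*Step 4: conclusion.* Integrate (12) over $(0,\infty)$ and use (6) and (13):
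$$\begin{aligned}\Big(\kappa-\frac\mu\pi\Big)\iint(A^2+B^2)&+\big(\tan\theta(0)-\delta^2\cot\theta(0)\big)\int_0^\infty\tilde Q(0,\sigma)^2d\sigma\\&+\cot\theta_1\|a\|_\lambda^2-\tan\theta_1\|f\|_\lambda^2\le\mathcal V(0)+C\sqrt\varepsilon\,\mathcal N^2.\end{aligned}$$
The first two coefficients are positive, and so is $\cot\theta_1-r_1^2\tan\theta_1$. With (14) and Young's inequality, we obtain $\mathcal N^2\le C\|X(0)\|^2+C\sqrt\varepsilon\,\mathcal N^2$. Hence $\mathcal N\le C\|X(0)\|$ for small $\varepsilon$.

Integrating (12) over $(0,\sigma)$ now gives $\mathcal V(\sigma)\le C\mathcal N^2$, and (7) gives $e^{-\lambda t}\|z(t)\|\le C\mathcal N$. This proves (4). ∎

**Proof of 2.** *Step 1: parameters.* Take $\kappa_*\in(0,\mu/\pi)$ with $\Theta(\kappa_*,\lambda)+\phi(\lambda)>\pi/2$. By (b) and the properties of $\phi$, there is $\lambda'>\lambda$ with $\Theta(\kappa_*,\lambda')+\phi(\lambda')=\pi/2$. From now on we write $\lambda$ for $\lambda'$ and omit it from $\Theta$. Then
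$$r:=\tan\phi(\lambda)=\cot\Theta(\kappa_*)<\infty.$$

Let $\Phi_1(\kappa)$ and $\Phi_2(\kappa)$ be the values at $x=1$ of the solution of (10). The number $\Phi_2(\kappa)-r\Phi_1(\kappa)$ has the sign of $\sin(\Theta(\kappa_*)-\Theta(\kappa))$. Take a small interval $[\kappa_-,\kappa_+]\subset(0,\mu/\pi)$ around $\kappa_*$, so that $\Phi_2-r\Phi_1$ has opposite signs at its ends. By (a) and (c), we may also assume that $|\Theta|<\Theta(\kappa_*)$ on $[-\kappa_+,\kappa_+/3]$. Hence
$$\Phi_2>0\quad\text{and}\quad r\,|\Phi_1/\Phi_2|<1\qquad\text{on }[-\kappa_+,\kappa_+/3]. \tag{15}$$

Choose a sequence $\varpi\to\infty$ along which $R(\lambda+i\varpi)\to re^{i\vartheta}$. Choose $\omega\in[\varpi,\varpi+\pi)$ with $e^{2i\omega}=\varsigma e^{i\vartheta}$. Limits below are taken along this sequence and are uniform in $\kappa\in[\kappa_-,\kappa_+]$. Define
$$m(s)=\tfrac\pi2\operatorname{sign}\cos2s,\qquad\beta(\sigma)=-\varsigma\kappa\,m(\omega\sigma).$$
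Let $b$ be the primitive of $\beta$ for which $\int_0^{\pi/\omega}e^{-2b}d\sigma=\pi/\varpi=:T$. Then $b=O(1/\omega)$ and $2|\beta|=\pi\kappa<\mu$. So $c=e^{2b}$ is $T$-periodic in $t$ and eventually belongs to $\mathcal C(\varepsilon,\mu)$.

*Step 2: the plant.* Let $E$ be the real Hilbert space of functions with $\zeta(s+\pi)=-\zeta(s)$, with the norm of $L^2(0,\pi)$. Set $\nu=\lambda\omega/\varpi$. We look for
$$P=\varsigma e^{\nu\sigma}p_1(x)\big(\omega(\sigma-x)\big),\qquad Q=e^{\nu\sigma}p_2(x)\big(\omega(\sigma+x)\big),\qquad p_1(x),p_2(x)\in E.$$
With $(M_\alpha\zeta)(s)=m(s+\alpha)\zeta(s+2\alpha)$, system (5) becomes an ordinary differential equation in $E^2$:
$$p_1'=-\nu p_1+\kappa M_{\omega x}p_2,\qquad p_2'=\nu p_2-\kappa M_{-\omega x}p_1. \tag{16}$$
Any $\zeta=p_2(0)\in E$ determines $p_1(0)=(|\delta|+o(1))\zeta$ through (6), and hence a solution of the plant.

The family $M_\alpha$ is bounded, strongly continuous and $\pi$-periodic. For odd $j>0$, the mean of $m(s)e^{\pm2ijs}$ is $m_j=(-1)^{(j-1)/2}/j$. The mean $\bar M$ of $M_\alpha$ therefore satisfies
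$$\bar M\cos js=m_j\cos js,\qquad\bar M\sin js=-m_j\sin js.$$
Thus $\bar M$ is self-adjoint, fixes $\zeta_0=\cos$, and has spectrum in $[-1,1/3]$ on $\zeta_0^\perp$.

Let $W(x)$ be the integral over $(0,x)$ of the difference between the coefficient operator of (16) and that of (10) with $\kappa$ replaced by $\kappa\bar M$. By periodicity, $\|W(x)\|=O(1/\omega)$. The function $(I-W)p$ solves the averaged equation up to an error $O(1/\omega)\|\zeta\|$. Gronwall's lemma gives, in operator norm,
$$p_l(1)=\big(\Phi_l(\kappa\bar M)+o(1)\big)\zeta,\qquad l=1,2.$$
Let $\mathsf T_\alpha\zeta=\zeta(\cdot+\alpha)$. By (6), $a=e^{\nu\sigma}\zeta_a(\omega\sigma)$ and $f=e^{\nu\sigma}\zeta_f(\omega\sigma)$, where
$$\zeta_a=\big(\varsigma\mathsf T_{-\omega}\Phi_1(\kappa\bar M)+o(1)\big)\zeta,\qquad\zeta_f=\big(\mathsf T_\omega\Phi_2(\kappa\bar M)+o(1)\big)\zeta.$$

*Step 3: the controller.* Define $J:E\to E$ by $e^{\nu\sigma}\zeta(\omega\sigma)=e^{\lambda t}(J\zeta)(\varpi t)$. The change of variable $\varpi t\mapsto\omega\sigma$ fixes $0$, commutes with translation by $\pi$, and has derivative tending uniformly to $1$. So $\|J^{\pm1}\|\to1$, and $J^{\pm1}\to I$ uniformly on the translates of $\zeta_0$.

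Let $\mathcal R$ multiply the $j$-th Fourier coefficient by $R(\lambda+ij\varpi)$, for odd $j$. By (8), $\|\mathcal R\|\le r+o(1)$. For every $\eta\in E$, the controller has a trajectory with input $e^{\lambda t}\eta(\varpi t)$, output $e^{\lambda t}(\mathcal R\eta)(\varpi t)$, and $z(t+T)=-e^{\lambda T}z(t)$.

To see this, note that $1/S=1-\delta e^{-2s}R$ is bounded at the points $s_j=\lambda+ij\varpi$. Apply to the nominal loop the disturbance $d=\sum_j\eta_je^{s_jt}/S(s_j)$, where the $\eta_j$ are the Fourier coefficients of $\eta$. Since $\lambda>\lambda_0$, exactly one initial state gives $X(T)=-e^{\lambda T}X(0)$, and it depends continuously on $d|_{(0,T)}$. For each exponential $e^{s_jt}$, the corresponding signals are $a=S(s_j)e^{s_jt}$ and $f=Y(s_j)e^{s_jt}$. Summing gives the required trajectory.

It therefore suffices to find $\zeta\ne0$ with $J\zeta_f=\mathcal RJ\zeta_a$. After applying $\mathsf T_{-\omega}J^{-1}$, this reads $\Delta\zeta=0$, where
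$$\Delta=\Phi_2(\kappa\bar M)-L\Phi_1(\kappa\bar M)+o(1),\qquad L=\varsigma\mathsf T_{-\omega}J^{-1}\mathcal RJ\mathsf T_{-\omega}. \tag{17}$$
We have $\|L\|\le r+o(1)$. The choice of $\omega$ gives $L\zeta_0=r\zeta_0+o(1)$.

*Step 4: closing the loop.* Let $\Pi$ be the orthogonal projection onto $\zeta_0^\perp$. On this subspace,
$$\Pi\Delta=\big(I-\Pi L\,(\Phi_1/\Phi_2)(\kappa\bar M)\big)\Phi_2(\kappa\bar M)+o(1).$$
By (15) and a Neumann series, it has a uniformly bounded inverse for large $\omega$. Also $\Delta\zeta_0=(\Phi_2(\kappa)-r\Phi_1(\kappa))\zeta_0+o(1)$. So there is a unique $\zeta_1\perp\zeta_0$ with $\Pi\Delta(\zeta_0+\zeta_1)=0$. It satisfies $\zeta_1=o(1)$, and
$$\Delta(\zeta_0+\zeta_1)=\big(\Phi_2(\kappa)-r\Phi_1(\kappa)+o(1)\big)\zeta_0.$$
For fixed $\omega$, the operator $\Delta$ is strongly continuous in $\kappa$. The inverses above are uniformly bounded, so the scalar factor on the right is continuous in $\kappa$. For large $\omega$ it has opposite signs at $\kappa_-$ and $\kappa_+$, and thus vanishes in between. Since $\nu\pi/\omega=\lambda T$, the resulting nonzero solution satisfies $X(t+T)=-e^{\lambda T}X(t)$. ∎

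Theorem 1 determines the guaranteed decay rate at each $\mu$. At $\lambda=0$ it gives a closed formula.

**Corollary 1.** If a linear controller exponentially stabilizes the nominal string, and $r=\limsup_{|\omega|\to\infty}|R(i\omega)|$, then
$$\mu^*=\pi\max\Big(0,\ \frac\pi2-\arctan|\delta|-\arctan r\Big). \tag{18}$$
For controller (3), whatever the value of $q$,
$$r=\frac{|\rho_2|+|\delta_2|}{1+|\rho_2\delta_2|},\qquad\rho_2=\frac{c_2-1}{c_2+1},\qquad\delta_2=\frac{1-c_2h}{1+c_2h}.$$
In particular, if $c_2=1$, $q=0$ and $0<-g<h\le1$, then $\mu^*=\pi(\arctan h+\arctan g)$.

**Proof.** Here $\lambda_0<0$, and $\Theta(\mu/\pi,0)+\phi(0)=\theta_0+\mu/\pi+\arctan r$. If this number is below $\pi/2$, part 1 applies with a small $\lambda<0$ by continuity. If it is above $\pi/2$, part 2 gives exponentially growing solutions.

For (3), the Laplace transform gives
$$R=\frac{\rho_2+R_2}{1+\rho_2R_2},\qquad R_2(s)=e^{-2s/c_2}\,\frac{(1-c_2h)s-c_2q}{(1+c_2h)s+c_2q}.$$
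As $\omega\to\infty$, the limit points of $R_2(i\omega)$ fill the circle of radius $|\delta_2|<1$. Maximizing $|R|$ on this circle gives $r$.

In the last case, $\lambda_0=\frac14\log|\delta\delta_2|<0$, $\theta_0=\pi/4-\arctan g$ and $\arctan r=\pi/4-\arctan h$. ∎

**Remark 1.** The margin is positive exactly when $|\delta|r<1$, the familiar high-frequency gain condition. Formula (18) shows that small variations at rate $\mu$ act like an increase of the angle $\arctan|\delta|$ by $\mu/\pi$. The destabilizing ripples have amplitude $O(1/\omega)$ and frequency close to $2\omega$, so no bound on the amplitude alone can exclude them. □

## IV. Robustness Analysis / Controller Synthesis

A nonlinear or adaptive controller might detect the ripple and cancel the resonant wave. We show that any latency prevents this. Consider
$$\dot w(t)=-k\,y(t)+\mathcal FX(t)+U(t), \tag{19}$$
where now $X=(u_t,u_x)$, $k\ne-1$, and $\mathcal F$ is a bounded linear functional on $L^2\times L^2$.

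The term $U\in L^2_{\rm loc}$ is an arbitrary function of $X(0)$ and $c$, with one restriction. For some fixed $\tau>0$ and every $t$, the signal $U|_{[0,t]}$ is determined by $X(0)$ and $c|_{[0,\max(0,t-\tau)]}$. This includes every deterministic feedback that starts from a fixed memory and reads the full state and the speed with delay $\tau$. For this class, Definition 1 refers to the plant state only.

**Theorem 2.** Let $g\ne\pm1$, $\mu>0$, $\lambda\in\mathbb R$ and $\rho=(k-1)/(k+1)$. If
$$\Theta(\mu/\pi,\lambda)+\arctan|\rho|>\pi/2,$$
then no controller (19) guarantees $(\mu,\lambda)$. This remains true if (4) is required only for initial states of one prescribed positive norm.

**Proof.** The idea is to add to the ripple a small jitter, which hides the phase of the resonant wave from $U$.

Suppose that (4) holds on $\mathcal C(\varepsilon,\mu)$ for all initial states of a given norm. After rescaling the rule for $U$, this norm is $1$. As before, choose $\kappa\in(0,\mu/\pi)$ and $\lambda'>\lambda$ with $\Theta(\kappa,\lambda')+\arctan|\rho|=\pi/2$. Let $(p_1,p_2)$ solve (10) with these parameters, so that $p_2(1)=|\rho|p_1(1)$. Let $n_0>0$ be its norm in $L^2\times L^2$. Fix $T$ such that $\sqrt2\gamma e^{(\lambda-\lambda')T}\le1/2$.

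*Step 1: a finite family of speeds.* Let $0<\ell\le\min(\tau,T)/4$, and let $\chi\ge0$ be smooth, supported in $(0,\ell)$, with integral $1$. Let $\omega\to\infty$ in $\frac\pi2\mathbb N$ with $\rho e^{2i\omega}=\varsigma|\rho|$. Put $b_0(\sigma)=-\varsigma\kappa\int_0^\sigma m(\omega s)\,ds$. For each sequence $\xi=(\xi_j)_{0\le j\le T/\ell}$ of zeros and ones, define the speed as a function of $\sigma$ by
$$\frac1c=e^{-2b_0(\sigma)}+\frac\pi\omega\sum_j\xi_j\chi(\sigma-j\ell).$$
For fixed $\ell$, uniformly in $\xi$, we have $c=1+O(1/\omega)$ and $\beta=-\varsigma\kappa m(\omega\sigma)+O(1/\omega)$. Also $\sigma(t)=t+O(1/\omega)$ on $[0,T]$. For large $\omega$, all these speeds belong to $\mathcal C(\varepsilon,\mu)$.

By (5),
$$\frac d{d\sigma}\int_0^1(2x-1)(P^2-Q^2)\,dx=2\int_0^1(P^2+Q^2)\,dx-\sum_{x=0,1}(P^2+Q^2)(x).$$
With (4), this bounds all traces in $L^2(0,T)$. By (19) it also bounds $U$. For large $\omega$, the bound is independent of $\ell$, $\xi$ and $\omega$.

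*Step 2: an approximate adjoint solution.* Set
$$\Psi_1=\varsigma e^{-\lambda'\sigma}p_2(x)\cos\omega(\sigma-x),\qquad\Psi_2=e^{-\lambda'\sigma}p_1(x)\cos\omega(\sigma+x),$$
and $\mathcal I(\sigma)=\int_0^1(\Psi_1P+\Psi_2Q)\,dx$. Then
$$\mathcal I'=[\Psi_2Q-\Psi_1P]_0^1+\int_0^1\big((D_+\Psi_1-\beta\Psi_2)P+(D_-\Psi_2-\beta\Psi_1)Q\big)dx.$$
Since $m_1=1$, the function $H(\sigma)=\int_0^\sigma(m(\omega s)e^{2i\omega s}-1)\,ds$ is $O(1/\omega)$. Put $H_\pm=\operatorname{Re}(He^{-i\omega(\sigma\mp x)})$. From (10),
$$\begin{aligned}D_+\Psi_1-\beta\Psi_2&=\varsigma\kappa e^{-\lambda'\sigma}p_1\,D_+H_++O(1/\omega),\\ D_-\Psi_2-\beta\Psi_1&=\kappa e^{-\lambda'\sigma}p_2\,D_-H_-+O(1/\omega).\end{aligned}$$
Integrate by parts along characteristics and use (5) and the trace bounds. The interior terms then contribute $O(1/\omega)$ to $\mathcal I(\sigma(T))-\mathcal I(0)$.

At $x=0$ we have $\Psi_2=\delta\Psi_1$, so this end also contributes $O(1/\omega)$. At $x=1$ we have $\Psi_1=\rho\Psi_2$ and
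$$Q-\rho P=\tfrac2{k+1}(\mathcal FX+U)+O(1/\omega)(|P|+|Q|).$$
With $\Gamma(t)=\frac{2p_1(1)}{k+1}e^{-\lambda't}\cos\omega(\sigma(t)+1)$, it follows that
$$\mathcal I(\sigma(T))-\mathcal I(0)=\int_0^T\Gamma\,(\mathcal FX+U)\,dt+O(1/\omega).$$

The functions $t\mapsto\mathcal FX(t)$ are bounded and equicontinuous on $[0,T]$. This follows from (1) and (4) when $\mathcal F$ has smooth compactly supported kernels, and by approximation in general. Since $\Gamma\to0$ weakly, the term containing $\mathcal F$ tends to zero.

Take the initial state of norm $1$ for which $(P,Q)$ is a positive multiple of $(\Psi_1,\Psi_2)$. It does not depend on $\xi$, because $c(0)=1$. Then $\mathcal I(0)\to n_0$, while $|\mathcal I(\sigma(T))|\le n_0/2+o(1)$ by the choice of $T$. So, for every $\xi$,
$$\int_0^T\Gamma U\,dt\le-\frac{n_0}{2}+o(1). \tag{20}$$

*Step 3: averaging over $\xi$.* Let $t\in[(j+2)\ell,(j+3)\ell]\cap[0,T]$, and change $\xi_j$ from $0$ to $1$. For large $\omega$, the two speeds agree up to time $\max(0,(j-1)\ell)$. As $\tau\ge4\ell$, the signal $U$ is unchanged on this interval.

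On the other hand, $t(\sigma)$ increases by exactly $\pi/\omega$ for $\sigma\ge(j+1)\ell$. Thus $\sigma(t)$ decreases by $\pi/\omega+O(\omega^{-2})$, and $\Gamma(t)$ becomes $-\Gamma(t)+O(1/\omega)$.

Consequently, the average over $\xi$ of $\int_{2\ell}^T\Gamma U\,dt$ tends to zero. Finally, $|\int_0^{2\ell}\Gamma U\,dt|\le C\sqrt\ell$ with $C$ independent of $\ell$. Choosing $\ell$ small and then $\omega$ large contradicts (20). ∎

The two theorems solve the synthesis problem in both classes.

**Corollary 2.** For $\mu>0$, let $\lambda^*$ be the unique number for which
$$\int_0^{1/|\delta|}\frac{d\eta}{\frac\mu\pi(1+\eta^2)-2\lambda^*\eta}=1 \tag{21}$$
with a positive denominator. The matched damper $\dot w=-y$ guarantees $(\mu,\lambda)$ for every $\lambda>\lambda^*$. No linear controller and no controller (19) guarantees $(\mu,\lambda)$ with $\lambda<\lambda^*$. The largest rate margin in both classes is
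$$\mu_{\rm opt}=\pi\arctan(1/|\delta|).$$
If $g<0$, every controller (19) with $k=0$ has rate margin zero.

**Proof.** Substitute $\eta=\cot\theta$ in (11). The integral (21), with $\lambda$ in place of $\lambda^*$, is the length that $\theta$ needs to reach $\pi/2$ when $\kappa=\mu/\pi$. As $\lambda$ increases through the values with a positive denominator, it increases continuously from $0$ to $\infty$. For larger $\lambda$, the angle never reaches $\pi/2$. So $\lambda^*$ is well defined, and $\Theta(\mu/\pi,\lambda)-\pi/2$ has the sign of $\lambda^*-\lambda$.

The matched damper has $R=0$ and $\lambda_0=-\infty$, so part 1 of Theorem 1 applies for $\lambda>\lambda^*$.

Suppose that a linear controller guarantees $(\mu,\lambda)$ with $\lambda<\lambda^*$. Taking $c\equiv1$ shows that $\lambda_0\le\lambda$. Part 2 of Theorem 1, applied at a point of $(\lambda,\lambda^*)$, gives a contradiction. Theorem 2 covers the controllers (19). By (a), $\lambda^*<0$ exactly when $\mu<\mu_{\rm opt}$.

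Finally, $g<0$ and $k=0$ give $\theta_0+\arctan|\rho|>\pi/2$. Theorem 2 then applies with $\lambda=0$ for every $\mu>0$. ∎

The results so far concern small amplitudes. For a prescribed range of speeds, the LMI of [1] extends as follows. This condition is only sufficient.

**Proposition 2.** Consider (1) and (3) with $q=0$. Let $0<c_{\min}\le c_{\max}$, and let $\delta_{\max}$ be the maximum of $\left|\frac{1-cg}{1+cg}\right|$ on $[c_{\min},c_{\max}]$. Assume that $1\le\delta_{\max}<\infty$ and $\theta_1:=\arctan\delta_{\max}+\mu/2<\pi/2$. Assume also that, for some $S_0>0$, the quadratic form in $(\dot w,y)$
$$(\dot w+cy)^2-\cot^2\theta_1\,(\dot w-cy)^2+S_0\big(\delta_2^2(\dot w-c_2y)^2-(\dot w+c_2y)^2\big) \tag{22}$$
is negative definite for $c=c_{\min}$ and for $c=c_{\max}$. Then the loop is exponentially stable, uniformly over all Lipschitz speeds with values in $[c_{\min},c_{\max}]$ and $|\dot c|\le\mu c^2$.

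**Proof.** Since $c+c_2>0$, the interface conditions determine the outgoing waves, and characteristics give a unique solution. Since $\cot\theta_1\le1$, the form (22) is convex in $c$. It is therefore uniformly negative definite on the whole interval.

Use $\mathcal V$ with $\lambda=0$ and $\theta(x)=\arctan\delta_{\max}+(\mu/2+\eta)x$, for a small $\eta>0$. From (12) and $|\beta|\le\mu/2$, there is $\alpha>0$ such that
$$\dot{\mathcal V}\le-\alpha\mathcal V+\tan\theta(1)\,(\dot w+cy)^2-\cot\theta(1)\,(\dot w-cy)^2.$$
For the controller, set
$$\mathcal V_2=\frac1{c_2}\int_0^1\Big(\big(\delta_2^2+\eta(2-x)\big)(v_t-c_2v_x)^2+\big(1-\eta(1-x)\big)(v_t+c_2v_x)^2\Big)dx.$$
After decreasing $\alpha$,
$$\dot{\mathcal V}_2\le-\alpha\mathcal V_2+(\delta_2^2+2\eta)(\dot w-c_2y)^2-(1-\eta)(\dot w+c_2y)^2.$$
The boundary terms in the derivative of $\cot\theta(1)\,\mathcal V+S_0\mathcal V_2$ tend to (22) as $\eta\to0$. For small $\eta$, this functional is equivalent to $\|X\|^2$ and decays exponentially. ∎

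## V. Examples

The values below are evaluations of the formulas above for the parameters of [1].

### A. Stable wave equation

Take $c_2=1$, $g=3$, $h=0.9$ and $q=5$. The nominal loop is exponentially stable [1]. Here $|\delta|=1/2$ and $r=1/19$, so (18) gives $\mu^*\approx3.31$. Both ends dissipate energy, yet arbitrarily small ripples of any larger rate destabilize the loop.

### B. Anti-damped wave equation

Take $g=-0.27$. In [1], controller (3) with $c_2=1$, $h=0.6$ and $q=0$ is compared with a backstepping law tuned to the same decay rate. At the nominal speed, differentiating that law gives the damper $\dot w=-ky$ with $k\approx0.45$.

| Controller | $r$ | Nominal decay rate | Rate margin $\mu^*$ |
|---|---|---|---|
| Damper, $k\approx0.45$ | $0.379$ | $0.208$ | $0.50$ |
| String (3), $h=0.6$ | $0.25$ | $0.208$ | $0.87$ |
| Matched damper, or (3) with $h=1$ | $0$ | finite time | $1.64$ |

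At equal nominal decay rate, the string controller tolerates faster variations than the damper. Its round trip is twice as long, so it needs a smaller reflection to reach that rate, and the margin depends only on the reflection. By Corollary 2, no controller in either class exceeds the last value.

Now let $c(t)\in[0.95,1.05]$, with the string controller and $h=0.6$. For $\mu=0.45$ and $S_0=1.15$, the form (22) at $c=0.95$ and $c=1.05$ is approximately
$$-0.0086a^2+0.0446af-0.1994f^2\quad\text{and}\quad-0.0171a^2-0.0469af-0.0994f^2.$$
Both are negative definite. The critical rate for this range of speeds therefore lies between $0.45$ and $0.87$.

## VI. Conclusion

For small variations of the wave speed, the rate margin of a stabilizing linear boundary controller is given exactly by two reflection angles. This settles the small-amplitude case of the time-varying speed excluded in [1]. The virtual string attains the optimal margin when it is matched to the plant, and deterministic feedback acting with a latency cannot improve on it.

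Three questions remain open: the behavior exactly at the threshold, the exact margin for a prescribed amplitude, and the margin achievable by nonlinear or time-varying feedback with no latency.
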